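# Schrödinger Bridge Matching with Imperfect Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete-time Iterative Markovian Fitting (D-IMF) turns the Schrödinger Bridge (SB) problem into a sequence of conditional generative modeling problems. Its theory assumes that each of them is solved exactly. We ask whether small training losses can guarantee an accurate SB for arbitrary high-dimensional data, and we study all procedures that train conditional generators on simulated samples. First, we prove a barrier. If such a procedure approximates the SB even to constant accuracy, then one of four quantities is exponential in the dimension: the number of generators, the cost of a simulation, the amplification of training errors, or the sensitivity of the simulations to a reweighting of the data. Second, we show that the first three can be polynomial at once. We construct a polynomial-time procedure whose error, for any marginals on a cube and adversarial training errors, is at most a polynomial multiple of the training loss plus an exponentially small term. It achieves this by storing the marginals in an error-correcting code.

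## 1 Introduction

Many SB solvers train a sequence of generative models, each on samples produced with its predecessors. This is how Iterative Proportional Fitting (IPF) [4] and Iterative Markovian Fitting (IMF) [2, 3] are implemented. Gushchin et al. [1] gave the idea a particularly flexible form. Their D-IMF needs only a few transition probabilities per iteration, and they observe that nearly any generative model can supply them. In effect, D-IMF **reduces unpaired translation to conditional generation**.

This reduction is proved for exactly learned transitions and infinitely many iterations. Training, however, provides only a small loss on the training distribution. For plain generation that is enough: a diffusion model with a small loss is accurate for essentially arbitrary data, with polynomial constants [5]. The corresponding goal for the SB is a bound

$$\text{error of the learned coupling}\ \le\ \delta+A\cdot(\text{sum of the training losses}),\tag{1}$$

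valid for all data, with $A$ and the amount of training polynomial in the dimension. We know of no such bound for any SB solver, and of no general obstruction to one.

**Contributions.** We study (1) for the whole class of procedures that learn transition probabilities (§3.1).

1. **Theory I.** In dimension $D$, every accurate procedure of polynomial size is exponentially ill-conditioned, with respect to either its training errors or its data (§3.2). This holds for any number of iterations, any intermediate variables and any processing of samples.
2. **Theory II.** There is a polynomial-time procedure that satisfies (1), with size and $A$ polynomial in $D$, $1/\epsilon$ and $\log(1/\delta)$ (§3.3). Hence the SB does reduce to imperfect conditional generation, and the dependence on the data cannot be dropped from the barrier.

**Notations.** The marginals $p_0,p_1$ have bounded densities on $[-1,1]^D$. All spaces are standard Borel. For a signed measure, $\|\cdot\|$ is the total mass of its absolute value. We write $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ and $d_\infty(P,P')=\|\log (dP/dP')\|_\infty$. We use the inequalities $h^2(P,P')\le\min\{\|P-P'\|,\mathrm{KL}(P\Vert P')\}$ and

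$$P(E)\le 2P'(E)+2h^2(P,P').\tag{2}$$

The letters $c,C$ denote positive absolute constants.

## 2 Background

We recall the SB problem (§2.1) and two ways to solve it by learning transitions (§2.2).

### 2.1 Schrödinger Bridge (SB) Problem

For the Wiener prior with volatility $\epsilon$, put $\mathsf c(x_0,x_1)=|x_0-x_1|^2/(2\epsilon)$. On the cube, $0\le\mathsf c\le\beta:=\max\{1,2D/\epsilon\}$. The static SB $q^*$ minimizes

$$\mathcal J(q)=\int \mathsf c\,dq+\mathrm{KL}(q\Vert p_0\otimes p_1)$$

over couplings $q$ of $p_0$ and $p_1$. The following facts hold for every cost with values in $[0,\beta]$ [6]. The minimizer is unique. It has density $e^{\varphi_0(x_0)+\varphi_1(x_1)-\mathsf c(x_0,x_1)}$ with respect to $p_0\otimes p_1$, and both potentials have oscillation at most $\beta$. Every coupling satisfies

$$\mathrm{KL}(q\Vert q^*)=\mathcal J(q)-\mathcal J(q^*).\tag{3}$$

### 2.2 Iterative Fitting Procedures

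**D-IMF [1].** An iteration draws endpoints from the current model and inserts a Brownian bridge at $N$ intermediate times. It then learns the $N+1$ transition probabilities between consecutive times. The resulting Markov chain, called the Markovian projection, is the next model.

**IPF [4].** The static version starts from $p_0(dx_0)\mathcal N(dx_1|x_0,\epsilon I)$. It learns $x_0$ given $x_1$ and runs this generator on $x_1\sim p_1$. It then learns $x_1$ given $x_0$, runs that generator on $x_0\sim p_0$, and repeats.

## 3 Fitting with Imperfect Generators

In §3.1, we define a class that contains these procedures. In §3.2, we state the barrier. In §3.3, we present the fault-tolerant procedure. All proofs are in Appendix B.

### 3.1 Fitting procedures and learners

**Definition 3.1 (Fitting procedure).** A fitting procedure with $K\ge1$ generators and $s\ge1$ calls consists of programs $1,\dots,K+1$. They may depend on $D$ and $\epsilon$, but not on the marginals.

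- Program $k$ draws a private random seed and makes at most $s$ calls in a fixed order. A call either returns a fresh pair from $p_0\otimes p_1$, or runs one of the generators $1,\dots,k-1$ on an input computed from the seed and the earlier answers. The seed and the answers form the *transcript*.
- For $k\le K$, the program outputs a pair $(z,v)$, and generator $k$ is trained to produce $v$ from $z$. The procedure may then toss a *public coin* with finitely many outcomes, which later programs can read.
- Program $K+1$ outputs a pair $(x_0,x_1)$.

In the *exact run*, generator $k$ is the conditional law of $v$ given $z$. To make this run well defined, we require the input law of each call to be absolutely continuous with respect to the training law of $z$. The density ratio may be arbitrarily large. We write $T_k$ for the law of the $k$-th transcript and $q$ for the law of the final output, both given the coins.

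The class contains D-IMF, its bidirectional version, IPF, minibatch optimal transport, annealing, replay buffers and distillation. A discriminator is a generator whose output is a label.

**Definition 3.2 (Learner and loss).** A learner chooses an arbitrary Markov kernel $\widetilde G_k$ for each generator, knowing the marginals and the coins tossed so far. Let $\tilde r_k$ be the output law of program $k$ when it calls these kernels, and let $\tilde q=\tilde r_{K+1}$. The training losses are

$$\ell_k=\int\big\|\widetilde G_k(\cdot|z)-\tilde r_k(\cdot|z)\big\|\,\tilde r_k(dz),\qquad \ell=\sum_{k=1}^K\ell_k .$$

Expectations $\mathbb E$ in this section are over the public coins. The Jensen–Shannon loss $\mathrm{JS}_k$ of adversarial training satisfies $\mathrm{JS}_k\le\ell_k\le C\sqrt{\mathrm{JS}_k}$.

**Definition 3.3 (Sensitivity).** The sensitivity of a procedure is the least $\Lambda\in[1,\infty]$ such that the exact runs on any two pairs of marginals satisfy

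$$d_\infty(T_k,T_k')\le\Lambda\max\{d_\infty(p_0,p_0'),\,d_\infty(p_1,p_1')\}$$

for all $k$ and all values of the coins.

**Proposition 3.4 (Procedures with moderate sensitivity).** Static IPF has $\Lambda\le2K+2$. If every chain of programs, each calling the generator of the previous one, has length at most $R$, then $\Lambda\le(2s)^R$.

### 3.2 Main Theorem

Put $d=\lfloor D/\max\{1,\epsilon\}\rfloor$.

**Theorem 3.5 (Fast and stable procedures cannot find the SB).** There is an absolute $c>0$ such that the following holds for $d\ge1/c$, every $A\ge1$ and every fitting procedure.

**(i)** Suppose that $\mathbb E\,h^2(\tilde q,q)\le A\,\mathbb E\ell$ for all marginals and learners, and that $Ks\Lambda A\le e^{cd}$. Then the procedure fails even with exact training: there are marginals and a set $E$ with

$$q^*(E)\ge0.95,\qquad \mathbb E\,q(E)\le0.05 .$$

**(ii)** Let $\delta>0$. Suppose that $\mathbb E\,h^2(\tilde q,q^*)\le\delta+A\,\mathbb E\ell$ for all marginals and learners. Then

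$$dKs\Lambda A\ \ge\ c\,\min\{e^{d},1/\delta\}^{c}.$$

The programs may use unlimited computation. Since $\mathrm{JS}_k\le\ell_k$, the theorem also covers bounds that are linear in the Jensen–Shannon losses.

The barrier is caused by optimality. A single Markovian projection of the bridge mixture with independent endpoints already transports $p_0$ to $p_1$. It has $K,s,\Lambda=O(N)$, and it has $A=1$ because each generator is called on its own training distribution. Requiring the transport to be the SB forces an exponential cost.

**Idea of the proof.** We plant a matching between $n$ source clusters and $n$ target clusters. To match two partners, a procedure must create an interaction between them. We construct a learner under which the effects of the two partners on every simulated law almost exactly add up. This learner errs only where both partners affect the same input or output of a generator. Hypercontractivity bounds the mass of such places by about $n^{-7/6}$, while the match that is lost has mass about $n^{-1}$.

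### 3.3 Fault-Tolerant Fitting Procedure

**Theorem 3.6 (The SB reduces to imperfect conditional generation).** For all $D$, $\epsilon>0$ and $\delta\in(0,1/2)$ there is a fitting procedure such that, for all marginals and all learners,

$$\mathbb E\,h^2(\tilde q,q^*)\le\delta+A\,\mathbb E\ell .$$

The numbers $K$, $s$, $A$ and the running times of the programs are bounded by a polynomial in $D$, $\beta$ and $\log(1/\delta)$. Two generators output a point of the cube. All other inputs and outputs of generators are bit strings of polynomial length.

The restrictions on time and length are the source of the difficulty. Without them, one generator could output a whole histogram of the data. The procedure has four stages.

1. **Tabulate.** Autoregressive generators turn the marginals into an exponentially long table of quantized samples. Most entries can be read reliably.
2. **Encode.** Further generators extend the table to a low-degree polynomial over a finite field, one variable at a time. Blocks damaged by the learner are tested against a random threshold, which keeps the damage from spreading.
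3. **Solve.** The SB for the table is computable in polynomial space. This computation is expressed as a short chain of low-degree polynomials. Each is learned on uniform inputs and then corrected at every input.
4. **Sample.** The last polynomial yields a pair of grid cells, and two generators fill in the points.

For fixed $\epsilon$ and $\delta=e^{-D}$, Theorem 3.6 gives polynomial $K$, $s$ and $A$. Theorem 3.5(ii) shows that *every* procedure with this guarantee has sensitivity $e^{\Omega(D)}$.

### 3.4 Relation to Prior Works

The convergence results closest to this work concern particular iterations with exact projections. Convergence of D-IMF is due to [1]. Exponential rates are known on finite state spaces [7] and, for IMF, under strong or weak log-concavity with a long time horizon [8]. The bidirectional procedure converges for bounded supports and in several Gaussian settings [9]. Our results allow arbitrary data on a cube and inexact training.

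**Theory I.** Balakrishnan [10] gives statistical separations between finding a valid transport and finding an optimal one, and asks for computational separations. Theorem 3.5 gives one in an oracle model. Our use of hypercontractivity follows lower bounds for locality-sensitive hashing [12] and for extracting common randomness [13]. The new part is the additive learner, which extends such a collision bound to arbitrarily many dependent rounds at polynomial cost.

**Theory II.** Alternating learning with self-correction is due to Impagliazzo and Wigderson [14] and Trevisan and Vadhan [15], and Stage 3 follows them, using the arithmetization of [16, 17]. There the function is specified in advance. Here the data are available only through samples and must be encoded by the faulty learner itself. Stage 2 solves this problem with the test of Rubinfeld and Sudan [18] and random thresholds as in replicable learning [19]. Lemma B.5 combines box-constrained Newton steps [20] with repeated squaring [21]. The final stability argument is of the type used in [22].

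## 4 Discussion

**Potential impact.** The results tell us what an error analysis of SB matching can achieve. For an accurate solver of polynomial size and sensitivity, stability under training errors cannot follow from the loss values alone. It has to come from structure in the data or from further properties of the trained models. Changing the time grid, the noise schedule or the order of the projections does not remove the trade-off. On the other hand, redundancy across training tasks can prevent errors from being amplified. It would be valuable to find a form of such redundancy that neural networks can learn.

Appendix A states the limitations.

## A Limitations and Future Work

**Form of the barrier.** Theorem 3.5(i) concerns stability bounds that are linear in the loss, and part (ii) is exponential only for exponentially small $\delta$. We do not exclude a procedure of polynomial sensitivity that satisfies (1) at a cost polynomial in $1/\delta$. For D-IMF with many iterations, we do not determine which of the four quantities is large.

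**Learnability.** Theorem 3.6 is a reduction. Some of its training tasks encode polynomial-space computations, and we do not expect practical models to reach a small loss on them.

**Access to models.** Generators are used only through samples. A network that returns a conditional mean is represented only approximately, by averaging calls.

## B Proofs

### B.1 Proofs for Statements in Section 3.1

*Proof of Proposition 3.4.* Let both marginals move by at most $\eta$ in $d_\infty$. A data call then moves by at most $2\eta$.

The $k$-th IPF generator is $e^{\varphi_{k+1}(z)+\varphi_k(v)-\mathsf c(z,v)}p(dv)$. Here $p$ alternates between $p_0$ and $p_1$, $\varphi_1=0$, and $\varphi_{k+1}$ is the normalization. By induction $\varphi_k$ moves by at most $(k-1)\eta$, so the generator moves by at most $2k\eta$. Each program makes one data call and at most one generator call.

In general, a conditional law moves at most twice as much as the joint law, and changes add over the $s$ calls. Induction on the length of a chain gives the second claim. ∎

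### B.2 Proofs for Statements in Section 3.2

We may assume $\Lambda<\infty$. In this subsection $\mathbb E$ also averages over random marginals.

**Stage 1: the marginals.** Fix a small absolute constant $\theta>0$ and a large absolute constant $n_0$. Let $c_0=\theta^2/8$ and $n_0\le n\le e^{c_0d}$. Put $L=\lfloor D/d\rfloor$, so that $Ld\ge D/2$ and $L\ge\epsilon/2$.

Embed $a\in\{\pm1\}^d$ in the cube by repeating it $L$ times and padding with zeros. Let $Q_a$ be the set of points of the cube within sup-distance $\theta$ of the image. These boxes are disjoint. Let $U_a$ be uniform on $Q_a$, and let $U=2^{-d}\sum_aU_a$.

Put $\tau=\theta2^{-d-1}$, $w(\omega)=\tau(e^\omega-1)$ and $H=\log(1+1/\tau)\le Cd$. Thus $w(0)=0$ and $w(H)=1$. Draw independently for $i=1,\dots,n$:

- a uniform $a_i\in\{\pm1\}^d$, and its partner $b_i$, obtained by flipping each sign independently with probability $1/4$;
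- independent $\omega_i,\omega_i'$ with law $(1-2\theta)\delta_H+\theta\delta_0+\theta\,\mathrm{Unif}[0,H]$.

Define

$$p_0\propto\theta nU+\sum_iw(\omega_i)U_{a_i},\qquad p_1\propto\theta nU+\sum_iw(\omega'_i)U_{b_i}.$$

Let $E_i=Q_{a_i}\times Q_{b_i}$ and $E=\bigcup_iE_i$.

**Lemma B.1.** With probability at least $1/2$, we have $q^*(E)\ge0.95$.

*Proof.* By Hoeffding's inequality, the following hold together with probability at least $1/2$:

- $|\langle a_i,b_i\rangle-d/2|\le\theta d$ for all $i$;
- $\langle a_i,b_j\rangle\le\theta d$ for all $i\ne j$;
- at least $(1-5\theta)n$ indices have $\omega_i=\omega_i'=H$.

For each of the latter indices put mass $1/((1+\theta)n)$ on $U_{a_i}\otimes U_{b_i}$. Couple the remaining mass independently. This coupling is a mixture of at most $n+1$ product laws, so its mutual information is at most $\log(n+1)$.

On $Q_a\times Q_b$ we have $|\langle x_0,x_1\rangle-L\langle a,b\rangle|\le4\theta Ld$. Comparing the values of $\mathcal J$ therefore gives

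$$\int\langle x_0,x_1\rangle\,dq^*\ge Ld\big(\tfrac12-O(\theta)\big)-\epsilon\log(n+1)\ge Ld\big(\tfrac12-O(\theta)\big).$$

The complement of $\bigcup_{i,j}Q_{a_i}\times Q_{b_j}$ has mass $O(\theta)$ under every coupling. Hence the same integral is at most $Ld\,(\frac12q^*(E)+O(\theta))$. So $q^*(E)\ge1-O(\theta)$, which suffices for small $\theta$. ∎

**Stage 2: partners rarely affect the same outcome.** Consider four exact runs, labelled $00,10,01,11$. In them, $(\omega_1,\omega_1')$ is replaced by $(0,0)$, $(\omega_1,0)$, $(0,\omega_1')$ and $(\omega_1,\omega_1')$, respectively. For a quantity $M$ defined in these runs, write

$$\Delta_1M=M_{10}-M_{00},\qquad\Delta_2M=M_{01}-M_{00},\qquad\widehat M=M_{10}+M_{01}-M_{00}.$$

Thus $\widehat M$ is the additive prediction of $M_{11}$. Put

$$\psi(p,f,g)=\frac{fg}{p+f+g},\qquad\zeta=\frac{2\Lambda H}{\theta^2n},$$

with $\psi(0,0,0)=0$.

**Lemma B.2.** Assume $\zeta\le1$ and freeze some initial public coins. Let $M$ be a sum of $S$ laws placed on disjoint spaces, each the joint law of the other coins and one exact transcript. For a measurable map $z$, let $p,f,g$ be the densities of $z_\#M_{00}$, $z_\#|\Delta_1M|$ and $z_\#|\Delta_2M|$. Then

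$$\mathbb E\|\Delta_1M\|\le S\zeta,\qquad\mathbb E\|\Delta_2M\|\le S\zeta,\qquad\mathbb E\int\psi(p,f,g)\le2S\zeta^{7/6}.$$

*Proof.* By homogeneity, normalize $M$ to have mass one. All our marginals have bounded density ratios, so the measures $M$ are mutually equivalent. We identify them with their densities relative to one of them.

These densities are built from the data densities by products, conditional expectations and quotients. They are therefore $C^1$ functions of $(\omega,\omega')$ with values in $L^\infty$. By Fubini's theorem, they may be integrated pointwise along coordinate lines.

*First differences.* The unnormalized weight of $Q_a$ in $p_0$ is a nonnegative constant plus $\sum_{i:a_i=a}\tau e^{\omega_i}$. Changing all parameters by at most $\eta$ thus moves each marginal by at most $2\eta$ in $d_\infty$. Differentiating Definition 3.3 along every sign vector gives, almost everywhere,

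$$\sum_i\big(|\partial_iM|+|\partial_i'M|\big)\le2\Lambda M,\tag{4}$$

where $\partial_i=\partial/\partial\omega_i$ and $\partial'_i=\partial/\partial\omega'_i$. This remains true with one extra pair and the same term $\theta nU$.

The law of $(\omega_1,\omega_1')$ gives, for every $\Phi\ge0$,

$$\mathbb E\int_0^H\Phi(\omega_1=t,\ \omega_1'=0)\,dt\le H\theta^{-2}\,\mathbb E\Phi.\tag{5}$$

Take $\Phi=\|\partial_1M\|$. By (4) and exchangeability of the pairs, $\mathbb E\Phi\le2\Lambda/n$. Hence $\mathbb E\|\Delta_1M\|\le\zeta$. The bound for $\Delta_2$ is symmetric.

*An independent point in place of the partner.* Let $M^+$ be the measure obtained when the mixture defining $p_1$ receives one more term, an independent copy of $w(\omega_1')U_{b_1}$. Put $B=|M^+-M|$. The preceding argument with $n+1$ pairs gives $\mathbb E\|B\|\le\zeta$.

For $\gamma\in(0,1]$ and $1\le i\le n$, define

$$\Gamma=(B-\gamma M)_+,\qquad J_i=\mathbf 1_{\{B\ge\gamma M\}}\big(|\partial_iM^+|+2|\partial_iM|\big),\qquad\sigma_i=\frac{z_\#|\partial_iM|}{z_\#M}.$$

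Then $|\partial_i\Gamma|\le J_i$. Since $M^+\le B+M$, inequality (4) yields

$$\sum_iJ_i\le8\Lambda B/\gamma,\qquad\sum_i\sigma_i\le2\Lambda.\tag{6}$$

Now move along the line $\omega_1=t$, $\omega_1'=0$, and denote pushforwards by $z$ with a bar. Put $g'=\bar B(0)$. Given pairs $2,\dots,n$, it has the law of $g$ and is independent of $f$.

Let $\phi(t)=\int_0^tz_\#|\partial_1M|$. Then $f\le\phi(H)$ and $\bar M(t)\le p+\phi(t)$. Consequently,

$$\frac f{p+f}\le\log\Big(1+\frac{\phi(H)}p\Big)=\int_0^H\frac{\phi'}{p+\phi}\,dt\le\int_0^H\sigma_1\,dt .$$

Also $g'\le\gamma p+\bar\Gamma(0)$, and $\bar\Gamma(0)\le\bar\Gamma(t)+\int_0^H\bar J_1$ for every $t$. Since $f/(p+f)\le1$, we obtain

$$\psi(p,f,g')\le\frac{fg'}{p+f}\le\gamma f+\int_0^H\big(\bar\Gamma\sigma_1+\bar J_1\big)\,dt .$$

Integrate over $z$, and apply (5), exchangeability and (6). With $\gamma=\sqrt\zeta$,

$$\mathbb E\int\psi(p,f,g')\le\gamma\zeta+\frac{H}{\theta^2n}\cdot\frac{10\Lambda}\gamma\,\mathbb E\|B\|\le\gamma\zeta+\frac{5\zeta^2}\gamma=6\zeta^{3/2}.\tag{7}$$

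*The true partner.* Fix pairs $2,\dots,n$ and a value of $z$. Then $p$ is constant, $f$ depends only on $(a_1,\omega_1)$, and $g$ depends only on $(b_1,\omega_1')$. With $f_t=fe^{-tf}$ and $g_t=ge^{-tg}$,

$$\psi(p,f,g)=\int_0^\infty e^{-tp}f_tg_t\,dt .$$

For sign vectors with correlation $1/2$, two-function hypercontractivity [11] states that $\mathbb E[F(a)G(b)]\le\|F\|_{3/2}\|G\|_{3/2}$. By Jensen's inequality, it still holds when $F$ and $G$ also depend on the independent variables $\omega_1$ and $\omega_1'$. Interpolating between $L^1$ and $L^2$ gives

$$\mathbb E[f_tg_t]\le(\mathbb Ef_t\,\mathbb Eg_t)^{1/3}\Big(\frac{\mathbb Ef_t^2+\mathbb Eg_t^2}2\Big)^{2/3}.$$

Apply Hölder's inequality over $t$, $z$ and the other pairs. The first factor integrates to the left side of (7). For the second, use $\int_0^\infty f_t^2dt=f/2$ and the same identity for $g$. Therefore

$$\mathbb E\int\psi(p,f,g)\le(6\zeta^{3/2})^{1/3}(\zeta/2)^{2/3}\le2\zeta^{7/6}.\qquad∎$$

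**Stage 3: one kernel realizes the additive prediction.** The next lemma concerns a single input of a generator.

**Lemma B.3.** For $\bullet\in\{00,10,01\}$, let $V_\bullet=p_\bullet G_\bullet$, where $p_\bullet\ge0$ and $G_\bullet$ is a probability measure. Let $X_\bullet$ be nonnegative measures on another space, with $\|X_\bullet\|\le p_\bullet$. Suppose that

$$\|\Delta_1X\|,\|\Delta_1V\|\le f,\qquad\|\Delta_2X\|,\|\Delta_2V\|\le g .$$

Write $\widehat V_+=\tilde p\,\widetilde G$ with $\widetilde G$ a probability measure, and put $e=\|\widehat V_-\|$. Then the *defect* $Z=\widehat X\otimes\widetilde G-\widehat{X\otimes G}$ satisfies

$$\|Z\|\le6e+36\,\psi(p_{00},f,g).$$

*Proof.* Write $p=p_{00}$. We use the inequality $t\|G-G'\|\le2\|tG-t'G'\|$, valid for probability measures $G,G'$ and $t,t'\ge0$. Expanding the defect gives

$$Z=X_{10}\otimes(\widetilde G-G_{10})+\Delta_2X\otimes(\widetilde G-G_{01})-X_{00}\otimes\Delta_2G .$$

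Hence $\|Z\|\le2(e+g)+2g+2g$. By symmetry, $\|Z\|\le2e+6\min\{f,g\}$. If $\max\{f,g\}\ge p/4$, then $\min\{f,g\}\le6\psi$ and the claim follows.

Suppose instead that $f,g<p/4$. A second expansion is

$$Z=\widehat X\otimes(\widetilde G-\widehat G)+\Delta_1X\otimes\Delta_2G+\Delta_2X\otimes\Delta_1G.\tag{8}$$

The last two terms have total norm at most $4fg/p$.

Apply (8) also with the scalars $p_\bullet$ in place of $X_\bullet$. Its left side becomes $\hat p\,\widetilde G-\widehat V$, which has norm at most $2e$. Thus $\hat p\,\|\widetilde G-\widehat G\|\le2e+4fg/p$.

Finally, $\hat p\ge p/2$ and $\|\widehat X\|\le3p/2$. So $\|Z\|\le6e+16fg/p\le6e+24\psi$. ∎

**Stage 4: the learner.**

**Proposition B.4.** For each realization of the marginals there is a learner such that

$$\mathbb E\ell+\mathbb E\,\tilde q(E_1)\le C(dKs\Lambda)^2n^{-7/6}.$$

*Proof.* If $\zeta>1$, the exact learner works. Assume $\zeta\le1$.

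Fix a generator $j$ and the coins tossed before it is trained. Its *uses* are its training pair and all calls to it. There are at most $2sK$ uses. For each one, take the joint law of the later coins and the transcript in which it occurs. Let $M$ be the disjoint sum of these laws, and let $(z,v)$ read the input and output of the use.

In each exact run, $V=(z,v)_\#M$ has the exact generator as its conditional law. The learner chooses $\widetilde G_j$ to be the conditional law of $\widehat V_+$. This choice uses no future coin.

Let $p',f',g'$ be the densities of Lemma B.2 for the map $(z,v)$. Since $V_{10},V_{01}\ge0$,

$$\widehat V_-\le\min\{f',g'\}\,\mathbf 1_{\{f'+g'>p'\}}\le4\psi(p',f',g').$$

For a call, let $X$ be the exact law of the later coins and the transcript before the call. For the training pair, let $X$ be the exact law of $z$. In both cases $X$ is an image of one component of $M$. After disintegration over $z$, the hypotheses of Lemma B.3 therefore hold with the densities $p,f,g$ of Lemma B.2.

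Integrate Lemma B.3 over $z$ and apply Lemma B.2 to both maps, $z$ and $(z,v)$. The defect of every use has expected norm at most $CsK\zeta^{7/6}$.

A data call is answered by the true data law $G_{11}$. Adding a partner changes its marginal by at most $2/(\theta n)\le\zeta$ in norm, and $G_{11}-\widehat G$ is the product of the two changes. By (8) and Lemma B.2, this defect has expected norm at most $5\zeta^2$.

Now run the procedure with this learner. If $\widetilde X$ is the law of a partial transcript, then

$$\|\widetilde X\otimes\widetilde G-\widehat{X\otimes G}\|\le\|\widetilde X-\widehat X\|+\|Z\|.$$

Every program starts from a seed whose law is the same in all runs. So its transcript satisfies $\mathbb E\|\widetilde T_k-\widehat T_k\|\le Cs^2K\zeta^{7/6}$. Note that this bound does not accumulate from one program to the next.

The loss $\ell_k$ is at most $2\|\widetilde T_k-\widehat T_k\|$ plus the norm of the defect of the training pair. Hence $\mathbb E\ell\le Cs^2K^2\zeta^{7/6}$. Moreover,

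$$\tilde q(E_1)\le q_{10}(E_1)+q_{01}(E_1)+\|\widetilde T_{K+1}-\widehat T_{K+1}\|.$$

The law $q_{10}$ does not depend on $b_1$. Given all other variables, $b_1$ takes each value with probability at most $(3/4)^d$. Therefore $\mathbb Eq_{10}(E_1)\le(3/4)^d\le n^{-7/6}$, and the same holds for $q_{01}$. Since $\zeta\le Cd\Lambda/n$, the claim follows. ∎

*Proof of Theorem 3.5.* (i) Take $n=\lfloor e^{c_0d}\rfloor$. Exchangeability, (2) and Proposition B.4 give

$$\mathbb E\,q(E)\le2n\,\mathbb E\big[\tilde q(E_1)+A\ell\big]\le CA(dKs\Lambda)^2n^{-1/6}.$$

For small enough $c$, this is at most $0.01$. By Markov's inequality, the average of $q(E)$ over the coins is at most $0.05$ with probability at least $4/5$ over the marginals. Some realization therefore also satisfies Lemma B.1.

(ii) Take $n=\lfloor\min\{e^{c_0d},1/(20\delta)\}\rfloor$. If $n<n_0$, the claim is trivial for small $c$. Otherwise Lemma B.1, (2) and Proposition B.4 give

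$$0.47\le n\,\mathbb E\,q^*(E_1)\le2n\delta+CA(dKs\Lambda)^2n^{-1/6}.$$

Since $2n\delta\le0.1$, we get $dKs\Lambda A\ge n^{1/12}/C$. ∎

### B.3 Proofs for Statements in Section 3.3

We need two auxiliary results.

**Lemma B.5 (The SB in polynomial space).** Let $\mu,\nu$ be uniform on sets of size $2^k$. Let a cost with values in $[0,\beta]$ be given by an oracle, and let $\pi^*$ be the corresponding SB. A deterministic machine with space $\mathrm{poly}(k,\beta,R)$ maps a uniform bit string of polynomial length to a pair whose law is within $2^{-R}$ of $\pi^*$ in norm.

*Proof.* Let $\pi_\varphi(x,y)=\mu(x)\nu(y)e^{\varphi(y)-\mathsf c(x,y)}/Z_\varphi(x)$, normalized to have first marginal $\mu$. Denote its second marginal by $\nu_\varphi$. The function

$$F(\varphi)=\mathrm{KL}(\pi^*\Vert\pi_\varphi)=\mathrm{const}+\int\log Z_\varphi\,d\mu-\int\varphi\,d\nu$$

is convex and 2-Lipschitz in the sup norm. It vanishes at some $\varphi^*$ of oscillation at most $\beta$, and $F(0)\le\beta$. Starting from $\varphi=0$, we alternate two steps. After each one we round $\varphi$ to accuracy $2^{-J}/8$.

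*Sinkhorn step.* Replace $\varphi$ by $\varphi-\log(\nu_\varphi/\nu)$. By Jensen's inequality, this does not increase $F$. The new potential has oscillation at most $\beta$, and at most $2\beta$ after rounding.

*Multiscale step.* Use the inner product of $L^2((\nu+\nu_\varphi)/2)$ and put $g=(\nu-\nu_\varphi)/(\nu+\nu_\varphi)$. Let $P$ be the following Markov matrix. It stays at $y$ with probability $\nu/(\nu+\nu_\varphi)$. Otherwise it moves $y\to x\to y'$ by the conditionals of $\pi_\varphi$.

Then $P$ is self-adjoint with spectrum in $[0,1]$, and

$$\mathcal E(v):=\langle v,(I-P)v\rangle=\tfrac12\int\mathrm{Var}_{\pi_\varphi}(v\,|\,x)\,d\mu .$$

For $|t|\le1$ we have $t^2/e\le e^t-1-t\le t^2$. For $0\le V\le1/4$ we have $\log(1+V/e)\ge V/3$. Hence every $v$ with $|v|\le1/2$ satisfies

$$\tfrac23\mathcal E(v)\le F(\varphi+v)-F(\varphi)+2\langle g,v\rangle\le2\mathcal E(v).\tag{9}$$

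Set $P_0=I$ and $P_j=P^{2^{j-1}}$ for $1\le j\le J$. Let clip denote truncation to $[-1,1]$, and define

$$v_j=\mathrm{clip}(2^jP_jg),\qquad v=\frac1{2(J+1)}\sum_{j=0}^JP_jv_j,\qquad\Gamma=\sum_{j=0}^J\langle P_jg,v_j\rangle .$$

The step replaces $\varphi$ by $\varphi+v$. The spectral theorem gives $\mathcal E(P_jv_j)\le2^{-j}\|v_j\|_2^2\le\langle P_jg,v_j\rangle$. By (9) and convexity of $\mathcal E$, the step lowers $F$ by at least $\Gamma/(2(J+1))$.

To bound $\Gamma$ from below, choose $w=(\varphi^*-\varphi-\mathrm{const})/(3\beta)$ with $|w|\le1/2$. Convexity of $F$ and (9) give

$$F(\varphi)/(3\beta)\le F(\varphi)-F(\varphi+w)\le2\langle g,w\rangle-\tfrac23\mathcal E(w).$$

Decompose $w=\sum_{j=0}^JP_jw_j$, where $w_0=(I-P)w$, $w_j=(I-P_j)w$ for $0<j<J$, and $w_J=w$. All $|w_j|\le1$.

For $t\in[0,1]$, summing two geometric series gives $t^2+\sum_{j\ge1}2^{-j}\min\{1,2^{j-1}t\}^2\le3t$. Applied to the eigenvalues of $I-P$, this yields $\sum_j2^{-j}\|w_j\|_2^2\le3\mathcal E(w)+2^{-J}/4$.

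For real $x$ and $|y|\le1$ we have $xy\le\frac94x\,\mathrm{clip}(2^jx)+2^{-j}y^2/9$. Therefore

$$\langle g,w\rangle=\sum_j\langle P_jg,w_j\rangle\le\tfrac94\Gamma+\tfrac13\mathcal E(w)+2^{-J}/36 .$$

It follows that $\Gamma\ge2F(\varphi)/(27\beta)-2^{-J}/81$. Including rounding, one pair of steps gives

$$F_{\rm new}\le\Big(1-\frac1{27\beta(J+1)}\Big)F+2^{-J}.$$

With $J=O(R+\log\beta)$, we reach $F\le4^{-R-2}$ after $O(\beta J^2)$ steps. Pinsker's inequality then gives $\|\pi_\varphi-\pi^*\|\le2^{-R-1}$.

*Space.* Each step consists of $O(J)$ matrix products, sums and entrywise elementary operations. All denominators and arguments of logarithms lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, so polynomial precision suffices. Recomputing entries on demand gives a recursion of polynomial depth with polynomial space per level. To sample, compare the partial sums of $\pi_\varphi$ with the input string. ∎

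Next, let $\mathbb F_p$ be a prime field with $p>m^2+1$, and let $0\le j\le m$. Put $c_i=(-1)^{i+1}\binom{j+1}i$. A function $g:\mathbb F_p^j\to\mathbb F_p$ is a polynomial of total degree at most $j$ if and only if

$$g(\alpha)=\sum_{i=1}^{j+1}c_i\,g(\alpha+iy)\quad\text{for all }\alpha,y;\tag{10}$$

see [18].

Let $W$ be a randomized function on $\mathbb F_p^j$ whose calls are independent. A *vote* at $\alpha$ is $\sum_{i\ge1}c_iW(\alpha+iy)$ with $y$ uniform. A *test* compares $W(\alpha)$ with a vote at a uniform $\alpha$. The argument of [18] extends to randomized functions as follows.

**Lemma B.6.** Suppose that a test fails with probability $\rho\le\rho_0:=1/(8(m+2)^2)$. Then there is a polynomial $g$ of degree at most $j$ such that, at every $\alpha$, a vote equals $g(\alpha)$ with probability at least $3/4$.

*Proof.* Consider the array $W(\alpha+iy+i'y')$, $0\le i,i'\le j+1$, with $y,y'$ uniform. Each row with $i\ge1$ and each column with $i'\ge1$ is a test. If they all pass, the independent votes in directions $y$ and $y'$ agree. So the most likely vote $g(\alpha)$ has probability at least $1-2(j+1)\rho\ge3/4$.

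Now fix $\alpha,y$. Consider the array $W(\alpha+iy+i'(y_1+iy_2))$, with $0\le i\le j+1$, $1\le i'\le j+1$ and $y_1,y_2$ uniform. Row $i$ gives a vote at $\alpha+iy$, and each column is a test. With probability at least $1-(j+1)(2j+5)\rho>0$, all votes equal $g$ and all tests pass. This implies (10). ∎

*Proof of Theorem 3.6.* Fix a precision $R$. Below, poly denotes a polynomial in $D$, $\beta$ and $R$ with absolute coefficients. Every boosted subroutine is repeated until its failure probability is at most $\kappa$, where $\kappa=2^{-R}/\mathrm{poly}$ is sufficiently small. This takes poly repetitions.

**Stage 1: tabulate.** Quantize each coordinate to $R$ bits, so that a cell has $b=DR$ bits. Treat each marginal separately. Let $\vartheta_l$ be the conditional probability that bit $l$ equals one, given the preceding bits.

Train $B_{l,0}$ to generate bit $l$ from the prefix of a data point. For $t=1,\dots,R$, train $B_{l,t}$ on data prefixes to generate the average of two calls to $B_{l,t-1}$. Its output space is $\{0,2^{-t},\dots,1\}$.

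In the exact run, $B_{l,R}$ has mean $\vartheta_l$ and variance at most $2^{-R}$. Averaging does not increase the 1-Wasserstein distance between the learned and exact answers. Training increases its mean over prefixes by at most the loss. Hence, on data prefixes, the sum over $l$ of the mean errors $|B_{l,R}-\vartheta_l|$ is at most $b2^{-R/2}+\ell$.

Given $R$-bit numbers $u_1,\dots,u_b\in[0,1)$, the *ideal row* is the cell whose bits are successively $\mathbf 1\{u_l<\vartheta_l\}$. The *reader* computes the same expression with $B_{l,R}$ in place of $\vartheta_l$.

Compare both with the cell obtained from untruncated uniform numbers, which has exactly the quantized data law. Consider the first bit at which they disagree with it. For uniform $u_1,\dots,u_b$, the ideal row differs from that cell with probability at most $b2^{-R}$. The reader differs from the ideal row with probability at most $3b2^{-R/2}+\ell$.

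Collect the bits of all ideal rows of both marginals in a table $\mathsf t^*:\{0,1\}^m\to\{0,1\}$, padded with zeros. Here $m=1+\lceil\log_2b\rceil+bR$.

**Stage 2: encode.** Choose a prime $p>m^2+1$ of polynomial size, large enough for Stage 3. For $j=0,\dots,m$, we train a generator $W_j$ with values in $\mathbb F_p$ on uniform inputs $(\alpha,u)\in\mathbb F_p^j\times\{0,1\}^{m-j}$. The generator $W_0$ is trained on the reader.

Let $\rho_j(u)$ be the probability that $W_j(\cdot,u)$ fails a test. After $W_j$ is trained, a public coin selects $t_j$ uniformly from $\{2,4,6,8\}\cdot\rho_0/10$.

The decoder $\mathrm{Dec}_j(\alpha,u)$ estimates $\rho_j(u)$ by repeated tests. If the estimate exceeds $t_j$, it returns $0$. Otherwise it returns the most frequent of repeated votes at $\alpha$. The next generator $W_{j+1}((\alpha,a),u)$ is trained to output

$$(1-a)\,\mathrm{Dec}_j(\alpha,0u)+a\,\mathrm{Dec}_j(\alpha,1u).$$

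Call $u$ *borderline* at level $j$ if $|\rho_j(u)-t_j|<\rho_0/10$. The four possible windows are disjoint, so this has probability at most $1/4$ over $t_j$. If $u$ is not borderline, Lemma B.6 provides a polynomial $P_{j,u}$ of degree at most $j$, possibly zero. At every $\alpha$, the decoder returns $P_{j,u}(\alpha)$ with probability at least $1-\kappa$.

Put $\lambda=\rho_0/(20(m+2))$, and take $\kappa\le\lambda/2$. Define *faulty* suffixes as follows.

- At level $0$, $u$ is faulty if $W_0(u)\ne\mathsf t^*(u)$ with probability greater than $\lambda$.
- At level $j+1$, $u$ is faulty if $0u$ or $1u$ is borderline at level $j$, or if the loss of $W_{j+1}$ conditional on $u$ exceeds $\lambda$.

If $u$ is not faulty at level $j+1$, then $W_{j+1}(\cdot,u)$ agrees at a uniform point with

$$(1-a)P_{j,0u}(\alpha)+aP_{j,1u}(\alpha)\tag{11}$$

with probability at least $1-2\lambda$. Tests and votes then fail with probability at most $2\lambda(m+2)=\rho_0/10$. So $u$ is not borderline for any threshold, and $P_{j+1,u}$ equals (11). The same argument applies at level $0$ with the constant $\mathsf t^*(u)$.

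Thus only faulty suffixes can be borderline. Faultiness at level $j$ is determined before $t_j$ is drawn. Let $f_j$ be the fraction of faulty suffixes at that level. The expected borderline fraction is at most $\mathbb Ef_j/4$, and passing to the next level at most doubles a fraction. By Markov's inequality,

$$f_0\le\frac{3b2^{-R/2}+2\ell}\lambda,\qquad\mathbb Ef_{j+1}\le\frac12\,\mathbb Ef_j+\frac{\mathbb E[\text{loss of }W_{j+1}]}\lambda .$$

For $f=\sum_jf_j$ we conclude that

$$\mathbb Ef\le\mathrm{poly}\cdot\big(2^{-R/2}+\mathbb E\ell\big).\tag{12}$$

Assume $f<1$. Then the empty suffix is not faulty, so $\mathrm{Dec}_m$ reliably evaluates one polynomial $P$ of degree at most $m$ at every point. By (11), $P(u)=\mathsf t^*(u)$ whenever $u\in\{0,1\}^m$ has no faulty suffix. The Boolean table $\mathsf t=P^{p-1}$ therefore differs from $\mathsf t^*$ in at most a fraction $f$ of its entries.

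**Stage 3: solve.** Apply Lemma B.5 to the two lists of rows of $\mathsf t$, with the cost evaluated at cell centres. This gives a polynomial-space machine with oracle $\mathsf t$. Let it decide one requested output bit, with a unique absorbing accepting configuration. Encode its configurations by $S=\mathrm{poly}$ bits, with the oracle query in fixed positions. Note that $S$ does not depend on $p$.

We work over $\mathbb F_{p^2}=\mathbb F_p(\iota)$. The value $P(\alpha+\iota\alpha')$ is obtained by interpolating $t\mapsto P(\alpha+t\alpha')$ from $m+1$ points of $\mathbb F_p$.

Arithmetizing the local transition rules gives explicit polynomials $N_0,N_1$ of degree poly. On Boolean inputs, $N_o(x,x')$ indicates that configuration $x'$ follows $x$ when the oracle answers $o$. Start from

$$Q(x,x')=(1-o)N_0(x,x')+oN_1(x,x'),\qquad o=P(\mathrm{query}(x))^{p-1}.$$

Repeat the following operations $S$ times [16, 17].

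1. For each variable $y$ in turn, replace $Q$ by $(1-y)Q|_{y=0}+yQ|_{y=1}$.
2. Form the product $Q(x,x'')Q(x'',x')$.
3. Sum over the variables of $x''$ in $\{0,1\}$, one at a time.

This is a chain of $O(S^2)$ polynomials. Each can be evaluated from two values of its predecessor. The last one tells whether a configuration reaches acceptance within $2^S$ steps. All degrees are at most $\Delta=(p-1)m+\mathrm{poly}$, and a prime of polynomial size ensures $\Delta+1<p^2$.

Train one generator for each polynomial on uniform inputs. Its labels are computed with the evaluator of the predecessor, or with $\mathrm{Dec}_m$ for the first polynomial. To evaluate the new polynomial at $\alpha$, call its generator at $\alpha+ty$ for a uniform $y$ and $\Delta+1$ distinct nonzero values of $t$. Interpolate to $t=0$, repeat, and take the most frequent result.

Assume $\ell\le1/(8(\Delta+1))$. By induction, for small $\kappa$ each generator errs at a uniform input with probability at most $1/(4(\Delta+1))$. Each interpolation is then correct with probability at least $3/4$, at every $\alpha$. So each evaluator is correct at every point with probability at least $1-\kappa$.

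Let $\mu',\nu'$ be the laws of the cells in uniformly chosen rows of the two lists. Let $\pi'$ be their SB for the cost at cell centres. It is the image of the SB between row indices, since equal rows have equal potentials. We can now sample a pair of cells from a law within $C2^{-R}$ of $\pi'$.

**Stage 4: sample.** For each marginal, train a generator that produces a point from its cell. We mix a uniform point into its training data with probability $2^{-R}$, so that every cell is a legal input. The final program samples two cells as in Stage 3 and applies these generators.

Let $\mu,\nu$ be the true laws of the cells. By Stages 1 and 2,

$$\|\mu-\mu'\|+\|\nu-\nu'\|\le\xi:=Cb\,(f+2^{-R}).$$

Assume $\xi\le1/2$. Maximal couplings turn any coupling of $\mu',\nu'$ into a coupling of $\mu,\nu$ at distance at most $\xi$, and conversely. Such a change moves the entropy by at most $\xi\log(4^b/\xi)$ [23, Theorem 17.3.3]. It therefore moves the objective "cost minus entropy" by at most $\xi(\beta+2b+R)$.

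Let $\pi''$ be the coupling of $\mu,\nu$ obtained from $\pi'$. Using the comparison in both directions, we see that $\pi''$ is optimal up to $2\xi(\beta+2b+R)$.

Let $q''$ fill the cells of $\pi''$ independently with the true conditional laws. It is a coupling of $p_0,p_1$ with the same mutual information as $\pi''$. Quantization does not increase the mutual information of $q^*$, and it changes the cost by at most $C\beta2^{-R}$. By (3),

$$\mathrm{KL}(q''\Vert q^*)\le2\xi(\beta+2b+R)+C\beta2^{-R}.$$

Also $\|\tilde q-q''\|\le\xi+\ell+C2^{-R}$. Since $h$ is a metric,

$$h^2(\tilde q,q^*)\le2\|\tilde q-q''\|+2\,\mathrm{KL}(q''\Vert q^*)\le\mathrm{poly}\cdot\big(f+\ell+2^{-R}\big).$$

We assumed $f<1$, $\ell\le1/(8(\Delta+1))$ and $\xi\le1/2$. If one of these fails, the last bound still holds after enlarging the polynomial, because $h^2\le2$. Taking expectations and using (12),

$$\mathbb E\,h^2(\tilde q,q^*)\le\mathrm{poly}\cdot\big(2^{-R/2}+\mathbb E\ell\big).$$

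The choice $R=\lceil C\log(2D\beta/\delta)\rceil$ makes the first term at most $\delta$. Every stage uses polynomially many generators, calls and operations. ∎
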